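\documentclass[10pt,letterpaper,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Fo}{\mathsf{F}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\Mach}{\mathsf{Machine}}
\newcommand{\CC}{\mathsf{ComEval}}
\newcommand{\ins}[1]{\texttt{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{On the Reusability of Trusted Randomness in Classical and Quantum Two-Party Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trusted distributed randomness lets two distrustful players commit to values and compute on them with information-theoretic security. Classical protocols use this randomness up, and even quantum protocols can neither extend oblivious transfer nor grow commitments. We show that quantum protocols can nevertheless \emph{reuse} it. One sample of $O(S+\log(T/\eps))$ classical bits suffices to implement, efficiently and with error $\eps$, a trusted party that has $S$ qubits of memory and executes $T$ gates, inputs and outputs, but never erases anything. Security is composable and holds against an unbounded malicious player. We assume noiseless quantum communication and storage, and an abort ends all further use of the randomness.

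In particular, $O(\ell+\log(T/\eps))$ bits suffice for $T$ commitments to $\ell$-bit strings, each opened before the next is made. We prove that classical protocols with error at most $1/100$ need $\Omega(T\ell)$ bits. More generally, computing on committed bits requires randomness at most linear in the number of bits that are unopened at the same time and logarithmic in the amount of work. Our main bound is optimal up to a constant factor if $T\ge cS$ and $2^{-T/c}\le\eps\le1/T$, where $c$ is an absolute constant.
\end{abstract}

\section{Introduction}

Two players who distrust each other cannot implement commitments or oblivious transfer (OT) with information-theoretic security by communication alone, not even by quantum communication \cite{Mayers97,LC97,Lo97}. Both tasks become possible if a trusted source has given them correlated random strings $U$ and $V$ in advance \cite{Beaver95,Rivest99}, and so does any two-party computation \cite{Kilian88,IPS08}. The players cannot replenish such \emph{distributed randomness} by themselves. The basic question is therefore how much secure computation a given amount of it can support.

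For players who trust each other, quantum communication removes the analogous limitation: with quantum key distribution, a short initial key protects a practically unlimited amount of traffic. For distrustful players, the known results point the other way. Quantum protocols cannot extend OT \cite{WW14}, and they cannot turn a few commitments into a long one \cite{WTHR11}.

These results, however, bound the amount of information that is hidden \emph{at one moment}. They leave open whether the randomness that has protected a secret is spent once that secret is revealed. We show that it is spent in every classical protocol, and that quantum protocols can use it again exponentially many times.

\subsection{Previous Results}

Beaver \cite{Beaver96} showed that perfectly secure classical protocols cannot extend OT. Winkler and Wullschleger \cite{WW14} proved lower bounds on the entropy of the distributed randomness for statistically secure function evaluation. They also found that quantum protocols can violate these bounds, for example by reversing string OT cheaply. On the other hand, they proved that OT of $k$-bit strings needs $H(UV)=\Omega(k)$ even in the quantum setting. Winkler, Tomamichel, Hengl and Renner \cite{WTHR11} showed that $m$ bit commitments cannot yield a good commitment to more than $m+O(1)$ bits. H\"anggi and Winkler \cite{HW24} extended the quantum lower bounds to further functions. Classical bounds for commitments are given in \cite{WNI03,RTWW11}.

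Quantum circuits can be evaluated securely with the help of ideal classical primitives \cite{DNS10,DNS12,DGJMS20}. In these protocols the use of the primitives grows with the number of gates. Commitments with quantum preprocessing are studied in \cite{Qian24,MNY24}, but there the security is computational or the trusted resource is consumed. A seed of ideal coin flips can be stretched in the stand-alone model \cite{HMU06}, which yields one longer random string and no commitments.

The reuse of keys is an old idea for players who trust each other. Bennett, Brassard and Breidbart \cite{BBB14} observed that a key can be kept if a quantum ciphertext arrives undisturbed. Rigorous schemes are given in \cite{DPS05,GYZ17,Portmann17,FS17}. In certified deletion \cite{BI20,BK23} and in erasable commitments \cite{LMT20}, a similar test shows that a party has given up its information about a message. We are not aware of an earlier information-theoretically secure protocol in which distrustful players reuse their distributed randomness.

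\subsection{Contributions}

All our protocols are for two players, one of whom may be malicious and has unlimited computing power and memory. The honest players need noiseless quantum communication, computation and storage. A malicious player can abort, and after an abort the randomness is discarded.

Our main result, Theorem~\ref{thm:main}, concerns a trusted party with $S$ qubits of memory. It applies gates, hands qubits to the players and takes qubits from them, in an adaptively chosen order, for $T$ steps. It has no instruction that erases a qubit. We implement this trusted party with error $\eps$ from one sample of
\[O(S+\log(T/\eps))\]
bits of \emph{classical} distributed randomness, which does not depend on the computation. Every step takes time polynomial in $S$ and $\log(T/\eps)$. The randomness thus pays for the memory of the trusted party, and only logarithmically for its running time.

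This has consequences for purely classical tasks. Theorem~\ref{thm:cc} lets the players commit to bits, evaluate arbitrary circuits on them with private outputs, and open them. If at most $\ell$ bits are unopened at any time and the total work is $T$, then $O(\ell+\log(T/\eps))$ bits suffice. Together with the classical bound of Section~\ref{sec:classical}, we obtain an exponential separation.

\begin{corollary}\label{cor:sep}
Let $0<\eps\le1/100$. Consider $T$ commitments of Alice to $\ell$-bit strings, each opened before the next is made, with total error $\eps$. A quantum protocol can implement them from $O(\ell+\log(T/\eps))$ bits of distributed randomness. Any classical protocol needs $H(U|V)\ge0.45\,T\ell$.
\end{corollary}

For example, $O(\sigma)$ bits support $2^\sigma$ successive bit commitments, or $2^\sigma$ coin flips, with total error $2^{-\sigma}$. The randomness can itself be produced from commitments. So although commitments cannot be grown, they can be reused.

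\begin{corollary}\label{cor:seed}
A quantum protocol can implement the $T$ successive commitments of Corollary~\ref{cor:sep} from $\mathrm{poly}(\ell,\log(T/\eps))$ ideal bit commitments, or from that many bit OTs, all of which are invoked at the start.
\end{corollary}

There is no conflict with \cite{WW14,WTHR11}. The string that is not chosen in an OT stays secret forever, so it occupies memory forever. In Section~\ref{sec:lower} we use the bound of \cite{WW14} to show that our dependence on the memory is optimal. We also bound the dependence on $\eps$.

The construction works as follows. A player encrypts a register under her key, keeps the randomness of the encryption in superposition, and gives a copy of the ciphertext to the other player. The trusted source has supplied additive shares of low-degree monomials in the keys. With these, the players can apply a joint phase gate to several plaintexts by acting locally on the ciphertexts, without sending a message. Later the owner takes the copy back and tests whether the superposition is intact. If it is, then her key is still secret, so the same keys \emph{and the same shares} can be used again.

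The analysis of this test (Lemma~\ref{lem:recycle}) is a variant of the key-recycling arguments in \cite{GYZ17,FS17}. The new step is to compute under recycled keys that belong to two opposing players. We pass from phase gates to general computation by one-bit teleportation \cite{ZLC00}, as in measurement-based quantum computing \cite{RB01}.

\section{Preliminaries}

Logarithms are binary, and $h$ is the binary entropy function. The distance of two states or distributions is $\frac12\|\rho-\sigma\|_1$. All quantum systems are finite-dimensional. If $X,\hat X$ are $\ell$-bit strings and $P_{XY}$ and $P_{\hat X\hat Y}$ have distance at most $\eps\le1/2$, then by \cite[Lemma~1]{WW14}
\begin{equation}\label{eq:cont}
H(\hat X|\hat Y)\ge H(X|Y)-\eps\ell-h(\eps)\;.
\end{equation}

\subsection{Finite Fields and Qudits}

Let $\F$ be the field with $q=2^\kappa$ elements. The trace $\Tr(x):=\sum_{s=0}^{\kappa-1}x^{2^s}$ lies in $\{0,1\}$. We put $\chi(x):=(-1)^{\Tr(x)}$, so that $\chi(x+y)=\chi(x)\chi(y)$ and $\chi(x^2)=\chi(x)$. A \emph{qudit} is a system with basis $\{\ket x:x\in\F\}$, and we call $x$ its \emph{value}. We use the unitaries
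\[\Fo\ket x:=q^{-1/2}\sum_y\chi(xy)\ket y\;,\qquad\Sq\ket x:=\ket{x^2}\;,\]
and the state $\ket+:=\Fo\ket0$. Both $\Fo^2$ and $\Sq^\kappa$ are the identity.

\subsection{Protocols and Security in the Malicious Model}

A \emph{primitive} executes public classical instructions, one at a time. An instruction may take classical or quantum inputs from the players and give outputs to them. Honest players issue the same instructions. If one player is corrupted, the primitive follows the instructions of the honest player and shows them to the corrupted one. In particular, nothing is opened without the consent of an honest player.

A corrupted player may abort at any time, also after receiving his output of an instruction and before the honest player receives hers. The honest player then outputs \ins{abort} and discards her system, and nothing further is executed. In a protocol, a missing or malformed message counts as an abort.

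The primitive $P_{UV}$ draws one sample $(u,v)$ at the start and gives $u$ to Alice and $v$ to Bob. Its \emph{size} is the total number of bits of $u$ and $v$. The players are connected by noiseless quantum and classical channels.

An \emph{environment} is an unbounded quantum system that adaptively chooses the instructions, supplies the inputs and receives the outputs of the honest players, and plays the corrupted player if there is one.

\begin{definition}\label{def:sec}
A protocol \emph{implements} a primitive $\mathcal F$ with error $\eps$ if the following holds. If both players are honest, no environment distinguishes the protocol from $\mathcal F$ with advantage more than $\eps$. For each choice of one corrupted player, there is a simulator, acting at that player's interface of $\mathcal F$, such that no environment distinguishes the protocol (real setting) from $\mathcal F$ with the simulator (ideal setting) with advantage more than $\eps$.
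\end{definition}

This is the synchronous two-party form of statistical universal composability with static corruption \cite{Unruh10}. The error refers to the entire execution. Errors add under composition, because an outer protocol can be regarded as part of the environment of an inner one.

\subsection{Reactive Primitives}

\begin{definition}\label{def:machine}
$\Mach(S,T)$ holds $S$ qubits, initially $\ket0$, and executes up to $T$ of the following instructions.
\begin{itemize}
\item \ins{Gate}: apply NOT, CNOT, Toffoli, the Hadamard gate $H$, or $R:=\mathrm{diag}(1,\mathrm i)$ to specified qubits.
\item \ins{Send}$(P,i)$: hand qubit $i$ to player $P$ and put a new qubit $\ket0$ in its place.
\item \ins{Lend}$(P,i)$: hand qubit $i$ to $P$, then take a qubit from $P$ and put it in its place.
\end{itemize}
\end{definition}

These gates are universal. A qubit can leave the machine only by being handed to a player.

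\begin{definition}\label{def:cc}
$\CC(\ell,T)$ has $\ell$ locations, initially empty, and executes the following instructions up to a total cost of $T$.
\begin{itemize}
\item \ins{Commit}$(P,i)$: take a classical bit from $P$ and store it in the empty location $i$. The cost is $1$.
\item \ins{Open}$(i)$: give the bit in location $i$ to both players and empty the location. The cost is $1$.
\item \ins{Eval}$(P,\Gamma)$: evaluate the NAND circuit $\Gamma$ on specified stored bits and give the values of its output wires to $P$ only. The cost is the number of inputs and gates of $\Gamma$.
\end{itemize}
\end{definition}

\section{Impossibility of Reuse for Classical Protocols}\label{sec:classical}

The entropy argument that limits the length of a single commitment \cite{WNI03,RTWW11} also shows that the costs of successive commitments add up.

\begin{theorem}\label{thm:classical}
Let a classical protocol implement $T$ commitments of Alice to $\ell$-bit strings, each opened before the next is made, from $P_{UV}$ with error $\eps\le1/10$. Then
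\[H(U|V)\ge T\big((1-6\eps)\ell-6h(\eps)\big)\;.\]
\end{theorem}

\begin{IEEEproof}
Run the protocol honestly on independent uniform strings $X_1,\dots,X_T$. Let $M_t$ consist of $X_1,\dots,X_{t-1}$ and all messages up to the end of the $t$-th commit phase. An environment that plays Bob honestly sees $(X_t,V,M_t)$. In the ideal setting $X_t$ is independent of $(V,M_t)$, so \eqref{eq:cont} gives
\begin{equation}\label{eq:hide}
H(X_t|VM_t)\ge(1-\eps)\ell-h(\eps)\;.
\end{equation}

Let $A$ and $B$ be the complete states of Alice and Bob at the end of that phase. Every message is computed from the state of its sender and the earlier messages. Hence $A$ and $B$ are independent given $(U,M_t)$. Draw $A'$ afresh from the distribution of $A$ given $(U,M_t)$, and let $X_t'$ be the $t$-th input contained in $A'$. Then $(A',B)$ is distributed like $(A,B)$.

By correctness, opening from the state $A$ makes Bob output $X_t$, and opening from $A'$ makes him output $X'_t$, each with probability at least $1-\eps$. Both are strategies of a corrupted Alice, so in the ideal setting each succeeds with probability at least $1-2\eps$. They coincide until the end of the commit phase, and by then the simulator has fixed the only string that Bob can output. Thus $X_t\ne X_t'$ has probability at most $4\eps$ in the ideal setting, and at most $5\eps$ in the real one. Fano's inequality and $h(5\eps)\le5h(\eps)$ give
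\begin{equation}\label{eq:bind}
H(X_t|UVM_t)\le H(X_t|UM_t)\le5\eps\ell+5h(\eps)\;.
\end{equation}

Put $M_{T+1}:=(M_T,X_T)$. Since $M_{t+1}$ contains $M_t$ and $X_t$, inequalities \eqref{eq:hide} and \eqref{eq:bind} yield
\begin{align*}
H(U|VM_t)-H(U|VM_{t+1})&\ge I(U;X_t|VM_t)\\
&\ge(1-6\eps)\ell-6h(\eps)\;.
\end{align*}
Summing over $t$ proves the theorem.
\end{IEEEproof}

\section{Quantum Reductions: Phase Gates from Recycled Keys}\label{sec:vault}

We first implement a simple primitive that can be used many times with the same randomness.

\begin{definition}[Vault]
The vault has $n$ \emph{sites} arranged in a row. A site consists of two \emph{slots}, and a slot consists of two \emph{cells}, one owned by each player. A cell is either empty, as it is initially, or holds a qudit. The instructions are as follows.
\begin{itemize}
\item \ins{Deposit}$(c)$: the owner of the empty cell $c$ puts a qudit into it.
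\item \ins{Release}$(c)$: the qudit in $c$ is handed to the owner of $c$.
\item \ins{Phase}$(p)$: each basis state is multiplied by $\chi(p(x))$. Here $p$ is a polynomial over $\F$ of degree at most three in the values $x=(x_c)$ of occupied cells that lie within three consecutive sites.
\end{itemize}
\end{definition}

A \emph{key} is a pair $k=(k_0,k_1)\in\F^2$. A \emph{ciphertext} is a pair $j=(j_0,j_1)\in\F^2$, and it decrypts to
\[d_k(j):=j_0+k_0+k_1j_1\;.\]
The ciphertexts of a value $x$ form the line
\[L_{k,x}:=\{(x+k_0+k_1r,\;r):r\in\F\}\;.\]
On two ciphertext registers $J$ and $C$ we define
\[\ket{\psi_{k,x}}:=\frac1{\sqrt q}\sum_{j\in L_{k,x}}\ket j\ket j\;,\qquad\ket\Phi:=\frac1q\sum_{j\in\F^2}\ket j\ket j\;.\]

Each cell $c$ has its own key $k^c$, which never changes. A monomial in the components of the keys is \emph{local} if it has degree at most three and all its variables belong to three consecutive sites. Three sites have $24$ key components, so there are at most $\binom{27}3n$ local monomials. Since $d_k(j)$ is affine in $k$, every polynomial $p$ allowed in \ins{Phase} has an expansion
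\begin{equation}\label{eq:expand}
p\big((d_{k^c}(j^c))_c\big)=\sum_{\mu\text{ local}}g_{p,\mu}(\mathbf j)\,\mu(\mathbf k)\;.
\end{equation}
Here $\mathbf k$ is the list of keys, $\mathbf j$ is the list of ciphertexts of the cells that occur in $p$, and the polynomials $g_{p,\mu}$ do not depend on the keys.

\begin{framed}
\noindent Protocol \textbf{VaultFromRandomness}

\smallskip\noindent
\emph{Distributed randomness.} The keys are uniform and independent, and $k^c$ is given to the owner of $c$. For every local monomial $\mu$, Alice gets $s^A_\mu$ and Bob gets $s^B_\mu$, chosen uniformly subject to $s^A_\mu+s^B_\mu=\mu(\mathbf k)$.

\smallskip\noindent
\ins{Deposit}$(c)$: With $k=k^c$, the owner applies the isometry $\ket x_X\mapsto\ket x_X\ket{\psi_{k,x}}_{JC}$ to her input and sends $C$ to the other player.

\smallskip\noindent
\ins{Phase}$(p)$: Each player $P$ holds one ciphertext register of every occupied cell. To these registers, $P$ applies
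\[\ket{\mathbf j}\mapsto\chi\Big(\sum_\mu g_{p,\mu}(\mathbf j)\,s^P_\mu\Big)\ket{\mathbf j}\;.\]

\noindent
\ins{Release}$(c)$: The other player returns $C$. The owner tests the projector $\sum_x\proj x\otimes\proj{\psi_{k,x}}$ on $XJC$ and aborts if the test fails. Otherwise she undoes the isometry and outputs $X$.
\end{framed}

The randomness has size $O(n\kappa)$. Every step takes $\mathrm{poly}(\kappa)$ gates. In particular, the test amounts to running the encoding circuit backwards and checking that its ancillas are zero.

\subsection{One Use of a Key}

Between a deposit and the matching release, the owner acts on $X$ and $J$ only by diagonal gates. We therefore consider the following experiment. Let $E$ be any system, let $\ket\varphi_{XE}$ be a state, and let
\begin{equation}\label{eq:W}
W=\sum_{x,j}\proj x_X\otimes\proj j_J\otimes W_{x,j}\;,
\end{equation}
where the $W_{x,j}$ are unitaries on $CE$. Draw a uniform key $k$, on which neither $\varphi$ nor $W$ depends. Encode $X$ as in \ins{Deposit}, apply $W$, and test and decode as in \ins{Release}. If the test passes, output a flag \ins{accept} together with $X$, $E$ \emph{and the key} $k$. Otherwise output a flag \ins{reject} together with $E$.

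The \emph{keyless} experiment is the same, except that $\ket\Phi$ replaces $\ket{\psi_{k,x}}$ in the encoding, the test and the decoding. There the key is independent of everything else.

\begin{lemma}[Recycling]\label{lem:recycle}
The outputs of the two experiments have distance at most $2/\sqrt q$.
\end{lemma}

\begin{IEEEproof}
Write $\ket\varphi=\sum_x\ket x\ket{\varphi_x}$ and put
\[v_{x,j}:=\bra j_C\,W_{x,j}\,\ket j_C\ket{\varphi_x}_E\;.\]
Then $\|v_{x,j}\|\le\|\varphi_x\|$. On acceptance, the unnormalized states of $XE$ in the two experiments are
\[a_k=\sum_x\ket x\otimes\frac1q\sum_{j\in L_{k,x}}v_{x,j}\;,\quad a=\sum_x\ket x\otimes\frac1{q^2}\sum_jv_{x,j}\;.\]
Fix $x$. The elements $x+k_0+k_1r$, for $r\in\F$, are uniform and pairwise independent. So $\frac1q\sum_{j\in L_{k,x}}v_{x,j}$ is the average of $q$ pairwise independent vectors of norm at most $\|\varphi_x\|$, and its mean is $q^{-2}\sum_jv_{x,j}$. Its expected squared distance from the mean is at most $\|\varphi_x\|^2/q$. Summing over $x$ gives
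\[\Ex_k\|a_k-a\|^2\le1/q\;.\]
Since $\|a_k\|,\|a\|\le1$, the accepting parts of the two outputs, including the key, differ in trace norm by
\begin{equation}\label{eq:acc}
\Ex_k\|a_ka_k^\dagger-aa^\dagger\|_1\le2\,\Ex_k\|a_k-a\|\le2/\sqrt q\;.
\end{equation}

Now consider the state of $E$ just before the test, averaged over $k$. By \eqref{eq:W}, tracing out $X$ and $J$ removes all terms that are off-diagonal in $x$ or $j$. Moreover, $\Pr_k[j\in L_{k,x}]=1/q$ for all $x$ and $j$. In both experiments this state is therefore
\[\frac1{q^2}\sum_{x,j}\tr_C\Big[W_{x,j}\big(\proj j\otimes\proj{\varphi_x}\big)W_{x,j}^\dagger\Big]\;.\]
The test does not act on $E$. Hence the rejecting part of the output is this state minus the marginal on $E$ of the accepting part. By \eqref{eq:acc}, the rejecting parts also differ by at most $2/\sqrt q$ in trace norm. The distance is half the sum of the two contributions.
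\end{IEEEproof}

\subsection{Many Uses of the Keys}

\begin{theorem}\label{thm:vault}
Protocol VaultFromRandomness implements the vault with error $2N/\sqrt q$, if at most $N$ deposits are made. The number of \ins{Phase} instructions is arbitrary.
\end{theorem}

\begin{IEEEproof}
If both players are honest, their two copies of each ciphertext agree and decrypt to the value of the cell. By \eqref{eq:expand}, their phases multiply to $\chi(p(x))$. So the state is always the encoding of the state of the ideal vault, and every test passes.

By symmetry, it remains to consider a corrupted Bob. His keys and shares are uniform and independent of Alice's keys. The simulator samples them, gives them to Bob, and continues as follows.
\begin{itemize}
\item When Bob sends $C$ for one of his cells, it applies $\ket j_C\mapsto\ket j_C\ket{d_{k^c}(j)}_X$ and deposits $X$. On release, it gets $X$ back, undoes this map and returns $C$. This is possible because $X$ and $C$ undergo only diagonal gates.
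\item For a deposit of Alice, it prepares $\ket\Phi_{JC}$ and sends $C$. On release, it tests $JC$ for $\ket\Phi$ and aborts if the test fails.
\item On \ins{Phase}$(p)$, it applies $\chi(\sum_\mu g_{p,\mu}(\mathbf j)s^B_\mu)$ to the ciphertext registers that it holds.
\end{itemize}

We first rewrite the real setting without changing it. Attach a register $X$ to each occupied cell of Bob, as the simulator does. For every occupied cell, $X$ then contains the decryption of the ciphertext in Alice's hands. Since $s^A_\mu=\mu(\mathbf k)+s^B_\mu$, equation \eqref{eq:expand} shows that Alice's phase equals
\begin{equation}\label{eq:split}
\chi(p(x))\cdot\chi\Big(\sum_\mu g_{p,\mu}(\mathbf j)\,s^B_\mu\Big)\;,
\end{equation}
where $x$ is read from the registers $X$. Let her apply it in this form. Her shares are now not used at all, and her keys are used only to encode, test and decode.

Let hybrid $t$ be this setting with $\ket\Phi$ in place of $\ket{\psi_{k,x}}$ in Alice's first $t$ deposits and in the matching releases. Hybrid $0$ is the real setting. Hybrid $N$ is the ideal setting, in which the vault applies the first factor of \eqref{eq:split} and the simulator applies the second.

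Compare hybrids $t-1$ and $t$. They agree up to Alice's $t$-th deposit, and until then nothing depends on her keys. Condition on the instructions issued so far, which determine the cell $c$ of this deposit. Fix all keys other than $k^c$. Let $X,J,C$ be the registers of this deposit, and let $E$ comprise everything else, purified.

Until $C$ is returned, the key $k^c$ is not used again, because $c$ is occupied. During this time $X$ and $J$ are touched only by the diagonal gates \eqref{eq:split}. After purifying all other operations, this part of the execution is a unitary of the form \eqref{eq:W} that does not depend on $k^c$.

The final output of the environment is now obtained from the output of the experiments of Lemma~\ref{lem:recycle} by the same quantum operation in both hybrids. Indeed, if the execution has ended before $c$ is released, this is recorded in $E$, and we perform the test anyway and ignore its result. Otherwise, after \ins{reject} Alice has stopped and only $E$ matters. After \ins{accept} the execution continues from $X$, $E$ and $k^c$. So consecutive hybrids can be distinguished with advantage at most $2/\sqrt q$.
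\end{IEEEproof}

\section{Reduction of a Trusted Machine to the Vault}\label{sec:machine}

The reductions in this section have no error.

\subsection{Qudits that Belong to Neither Player}

The \emph{extended vault} has two more instructions. \ins{Share}$(s)$ places one qudit $\ket+$ in an empty slot $s$. Its value may occur in \ins{Phase} instructions, and the two cells of $s$ are unavailable while it is there. \ins{Measure}$(s)$ applies $\Fo$ to this qudit, measures its value, gives the outcome to both players and empties the slot.

\begin{lemma}\label{lem:shared}
The extended vault can be implemented from the vault without error, using two deposits for each \ins{Share}.
\end{lemma}

\begin{IEEEproof}
For \ins{Share}, each player deposits $\ket+$ in his or her cell of the slot. If these cells have values $a$ and $b$, the players substitute $a+b$ for the value of the slot in every polynomial. For \ins{Measure}, both cells are released, and each player applies $\Fo$ and measures.

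Suppose that Alice is honest; the other case is symmetric. The simulator keeps the qudit $b$ that Bob deposits, and the ideal primitive holds a qudit $x$. Instructions on ordinary cells are passed on. We claim that the real state is always obtained from the ideal one by applying
\[\ket x\ket b\mapsto\ket{x+b}\ket b\]
to every shared slot. \ins{Share} preserves this relation because $\ket+$ is invariant under shifts. \ins{Phase} preserves it because $a+b=x$. For \ins{Measure}, we may assume that Alice's cell is measured at the start of the instruction, since nothing else acts on it. We have
\[\bra w\Fo\ket{x+b}=\chi(wb)\,\bra w\Fo\ket x\;.\]
So the simulator, on learning the ideal outcome $w$, applies $\ket b\mapsto\chi(wb)\ket b$ and gives this qudit to Bob when his cell is released. This reproduces the real state exactly.

If Bob is honest too, the same calculation shows that his qudit $\ket+$ comes back as $\Fo\ket w$. He therefore also obtains $w$.
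\end{IEEEproof}

Each player obtains the outcome from his or her own measurement, so the other player has no opportunity to lie about it.

\subsection{Computing on Qudits}

The \emph{qudit machine} holds a row of $n$ qudits, initially $\ket0$. It can apply $\Fo$ or $\Fo\,\Sq$ to a qudit. It can apply the phase $\chi(p(x))$, for $p$ of degree at most three, to three consecutive qudits. It can also send and lend qudits as in Definition~\ref{def:machine}.

\begin{lemma}\label{lem:qudit}
The qudit machine can be implemented from the vault with $n$ sites without error, using $4n$ deposits at the start and at most five for each instruction.
\end{lemma}

\begin{IEEEproof}
We use the extended vault. Qudit $i$ is kept in a shared slot of site $i$, with a public \emph{offset} $o\in\F$: the value $x$ is stored as $x+o$. The other slot of the site is empty. Phase gates are applied directly, with the offsets substituted into $p$.

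Everything else is done by teleportation. Let a source store $x$ with offset $o$, let a target with value $y$ be in the state $\ket+$, and let $e\in\{1,2\}$. Apply the phase $\chi(x^ey)$. Then apply $\Fo$ to the source and measure it, with outcome $w$. Since $\chi(wx)=\chi(w^ex^e)$, the stored state $\ket{x+o}$ is mapped to
\begin{multline}\label{eq:tele}
\frac{\chi(w(x+o))}q\sum_y\chi(x^ey)\ket y\\
=\frac{\chi(wo)}{\sqrt q}\cdot\frac1{\sqrt q}\sum_y\chi(x^ey)\ket{y+w^e}\;.
\end{multline}
The first factor does not depend on $x$. Hence $w$ is uniform and independent of everything else, and the target stores $\Fo\ket{x^e}$ with offset $w^e$. We use this in four ways.
\begin{enumerate}
\item \emph{The gates $\Fo$ and $\Fo\,\Sq$.} Share the empty slot of the site and teleport into it with $e=1$ or $e=2$, using \ins{Measure}.
\item \emph{A new qudit $\ket0$ in an empty site.} Share a slot, with offset zero, and apply the gate $\Fo$.
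\item \emph{Handing a qudit to $P$.} Player $P$ deposits $\ket+$ in the empty slot. Teleport into this cell with $e=1$ and release it. Then $P$ removes the offset and applies $\Fo$. The site is now empty.
\item \emph{Taking a qudit from $P$ into an empty site.} Player $P$ applies $\Fo$ to it and deposits it in the first slot. Share the second slot and teleport into it with $e=1$. To measure the source, its cell is released, and $P$ measures it and announces $w$.
\end{enumerate}
These use two, four, one and three deposits, respectively. \ins{Send} is 3) followed by 2), and \ins{Lend} is 3) followed by 4).

The simulator maintains the invariant that the real state is the ideal state shifted by the offsets. In 1) and 2), and in 3) and 4) with an honest $P$, the corrupted player sees only the instructions and $w$, and he can only abort. The simulator draws $w$ uniformly, and \eqref{eq:tele} preserves the invariant. This also proves correctness for two honest players.

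Let $P$ be corrupted. In 3), the simulator obtains the qudit from the ideal machine and adds the offset. It then runs the procedure with $P$, playing the extended vault and the honest player itself. In 4), it runs the procedure in the same way, shifts the content of the shared slot by the announced $w$, and gives the result to the ideal machine. Neither procedure involves any other qudit or any private data of the honest player. Both simulations are therefore exact.
\end{IEEEproof}

\subsection{The Main Theorem}

A qudit can hold $\kappa$ qubits. In the Appendix we show how to address them individually.

\begin{lemma}\label{lem:qubit}
Let $n=\lceil(S+4)/\kappa\rceil+3$. Then $\Mach(S,T)$ can be implemented without error from the qudit machine with $n$ qudits. This takes $O(\kappa^2n)$ instructions at the start and for each instruction of $\Mach(S,T)$.
\end{lemma}

\begin{theorem}\label{thm:main}
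For all $S,T\ge1$ and $0<\eps\le1/2$, there is a quantum protocol that implements $\Mach(S,T)$ with error $\eps$ from a primitive $P_{UV}$ of size $O(S+\log(T/\eps))$. Sampling $P_{UV}$ and executing one instruction take time $\mathrm{poly}(S,\log(T/\eps))$.
\end{theorem}

\begin{IEEEproof}
Compose Lemmas~\ref{lem:qubit} and~\ref{lem:qudit} with Theorem~\ref{thm:vault}. The number of deposits is $N=O(T\kappa^2n)=O(TS\kappa^2)$. So the error is $2N2^{-\kappa/2}=O(TS\,2^{-\kappa/4})$. This is at most $\eps$ for some $\kappa=4\log(TS/\eps)+O(1)$. The size of the randomness is $O(n\kappa)=O(S+\kappa)=O(S+\log(T/\eps))$. All procedures take time polynomial in $n$ and $\kappa$.
\end{IEEEproof}

\section{Reusable Commitments and Function Evaluation}\label{sec:cc}

A commitment is a qubit that stays in the machine until it is opened. The wires of a large circuit do not fit into the machine, so we let the players store them. For this we use secret sharing with a global authentication key, a standard classical technique (cf.\ \cite{BDOZ11}).

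\begin{theorem}\label{thm:cc}
For all $\ell,T\ge1$ and $0<\eps\le1/2$, there is a quantum protocol that implements $\CC(\ell,T)$ with error $\eps$ from a primitive $P_{UV}$ of size $O(\ell+\log(T/\eps))$. It takes time $\mathrm{poly}(\ell,\log(T/\eps))$ per unit of cost.
\end{theorem}

\begin{IEEEproof}
Let $\lambda:=\lceil2\log(6T/\eps)\rceil$. We give a protocol with error $\eps/2$ that uses a machine with $O(\ell+\lambda)$ qubits and $O(\lambda)$ instructions per unit of cost. The theorem then follows from Theorem~\ref{thm:main}. Honest players measure all qubits they receive in the computational basis. Classical functions are computed reversibly, and their work qubits are uncomputed.

Each location is one qubit. For \ins{Commit}, it is lent to $P$, who returns the bit. For \ins{Open}, it is copied by a CNOT, and one copy is sent to each player.

At the start, the machine prepares a register $\Delta$ of $\lambda+1$ qubits in the state $\ket1\otimes(H\ket0)^{\otimes\lambda}$. To \emph{deal} a bit $v$, it prepares the uniform superposition of the states $\ket K\ket{K\oplus v\Delta}$ over $K\in\{0,1\}^{\lambda+1}$. It sends the first share to Alice and the second to Bob. For \ins{Eval}$(P,\Gamma)$, it deals the value of every input wire. It then treats the gates in order.
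\begin{enumerate}
\item The players put their shares of the two incoming wires into four registers, using \ins{Lend}.
\item The machine computes a flag which says whether, for both wires, the XOR of the two shares is $0$ or $\Delta$. It sends one copy of the flag to each player and keeps none. The players abort if the answer is no.
\item The machine deals the NAND of the first bits of the two XORs.
\item It sends the four registers back to the players.
\end{enumerate}
Whenever the value of an output wire is dealt, a copy of it is also sent to $P$, who outputs these values at the end of the instruction. With honest players this is correct. Let Bob be corrupted; the other case is symmetric.

The register $\Delta$ is used only as a control and never leaves the machine. So we may assume that it is measured at the start. A committed qubit is used only as a control until it is opened. At that point one copy is measured by Alice or, after an abort, remains in the machine. So we may assume that it is measured when it is committed.

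Call the test in step 2) \emph{strict} if it accepts only when Bob's registers contain exactly the shares that were dealt to him. Let hybrid $t$ use the strict test for the first $t$ gates of the whole execution. In hybrid $t$, every bit dealt before gate $t+1$ is the true, classical value of its wire. Alice's measurement of her share makes Bob's share a classical string, which is uniform and independent of $\Delta$ and of that value. So when the test of gate $t+1$ begins, the joint state of the environment, Bob's two registers and the list of shares dealt to him is independent of $\Delta$.

The two tests differ only on basis states in which one of Bob's registers contains his dealt share XOR $\Delta$. On average over $\Delta$, these states have weight at most $2\cdot2^{-\lambda}$. If two unitaries agree outside a subspace on which a unit vector has weight $\omega$, then its two images differ in norm by at most $2\sqrt\omega$. By Jensen's inequality, hybrids $t$ and $t+1$ can be distinguished with advantage at most $3\cdot2^{-\lambda/2}$. The sum over at most $T$ gates is at most $\eps/2$.

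The last hybrid can be simulated exactly. The simulator measures the qubits that Bob commits to and passes the bits to $\CC$. It gives Bob uniform strings as shares and performs the strict tests itself. It obtains the opened bits and Bob's outputs from $\CC$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sep}]
The commitments are a special case of $\CC(\ell,2T\ell)$, so Theorem~\ref{thm:cc} gives the upper bound. Theorem~\ref{thm:classical} gives the lower bound, since $0.94-6h(0.01)>0.45$.
\end{IEEEproof}

A coin flip needs one commitment. Alice commits to a random bit $a$, Bob sends a random bit $b$, the commitment is opened, and both output $a\oplus b$. The simulator chooses the bit of the honest player so that $a\oplus b$ is the ideal coin. Hence $T$ successive coin flips with abort can be implemented from $O(\log(T/\eps))$ bits.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:seed}]
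We use two known reductions. A classical two-party functionality given by a randomized circuit of size $s$ can be implemented, with abort and error $2^{-\sigma}$, from $\mathrm{poly}(s,\sigma)$ bit OTs \cite{IPS08}, and this remains true against quantum adversaries \cite{Unruh10}. A quantum protocol implements a bit OT with error $2^{-\sigma}$ from $\mathrm{poly}(\sigma)$ bit commitments \cite{BBCS92,Unruh10}. Both reductions are composable. Apply them to the circuit that samples $P_{UV}$, which has size $\mathrm{poly}(\ell,\log(T/\eps))$, and divide the error $\eps$ among the three stages.
\end{IEEEproof}

\section{Lower Bounds for Quantum Protocols}\label{sec:lower}

Winkler and Wullschleger \cite[Theorem~8]{WW14} proved that a quantum protocol for OT of $k$-bit strings from $P_{UV}$ with error $\eps\le0.002$ needs
\begin{equation}\label{eq:ww}
2H(UV)\ge(1-3\sqrt\eps)k-3h(\sqrt\eps)\;.
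\end{equation}
Their proof uses only correctness for honest players and the privacy of the inputs. These conditions also hold when aborts are allowed.

We also use Kitaev's bound (see \cite{ABDR04,CKS13}). Consider a quantum protocol without any trusted primitive in which two honest players both output $z$ with probability $p$. Let $p_A$ and $p_B$ be the largest probabilities with which a corrupted Alice or Bob, respectively, can make the other player output $z$. Then $p_Ap_B\ge p$.

\begin{lemma}\label{lem:coins}
If a quantum protocol implements $T$ coin flips with error $\eps$ from a primitive $P_{UV}$ of size $m$, then $m\ge\frac12\min(T,\log(1/\eps))-2$.
\end{lemma}

\begin{IEEEproof}
Let $t:=2m+4$, and suppose that $T\ge t$ and $\eps<2^{-t}$. Honest players complete the first $t$ flips and agree on them with probability at least $1/2$. Let $\gamma(u,v)$ be this probability given the sample $(u,v)$. Some $(u,v)$ satisfies $P_{UV}(u,v)\gamma(u,v)\ge2^{-m-1}$. Given this sample, both players output some fixed $z\in\{0,1\}^t$ with probability $p\ge\gamma(u,v)2^{-t}$.

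With $(u,v)$ fixed, the protocol uses no trusted primitive. So one of the players can force $z$ with probability at least $\sqrt p$. If he uses this strategy regardless of the actual sample, he succeeds with probability at least
\[P_{UV}(u,v)\sqrt p\ge2^{-m-1}2^{-t/2}=2\cdot2^{-t}\;.\]
In the ideal setting the honest player outputs $z$ with probability at most $2^{-t}$. This contradicts $\eps<2^{-t}$.
\end{IEEEproof}

\begin{theorem}\label{thm:tight}
There is a constant $c$ such that the following holds for $T\ge cS$ and $2^{-T/c}\le\eps\le1/T$. The smallest size of a primitive $P_{UV}$ from which a quantum protocol implements $\Mach(S,T)$ with error $\eps$ is $\Theta(S+\log(1/\eps))$. The same is true for $\CC(S,T)$.
\end{theorem}

\begin{IEEEproof}
The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:cc}, since $T\le1/\eps$. For the lower bounds, take $c\ge500$ large enough, so that $\eps\le0.002$.

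Both primitives implement OT of strings of length $k=\lfloor(S-1)/3\rfloor$ in $O(S)$ steps. The players put in their $2k+1$ input bits, the chosen string is computed and given to Bob, and the inputs are never released. So \eqref{eq:ww} bounds the size by $\Omega(S)-O(1)$ from below.

Both primitives also implement a bit commitment, and hence a coin flip, in $O(1)$ steps. For the machine, lend a qubit to Alice and later send it to Bob. They therefore provide at least $T/c\ge\log(1/\eps)$ coin flips. By Lemma~\ref{lem:coins}, the size is at least $\frac12\log(1/\eps)-2\ge\frac14\log(1/\eps)$. The two bounds together give the claim.
\end{IEEEproof}

We do not know whether the term $\log T$ is necessary when $\eps$ is much larger than $1/T$.

\appendix[Proof of Lemma~\ref{lem:qubit}]

The field $\F$ has an efficiently computable basis $e_1,\dots,e_\kappa$ over $\{0,1\}$ with $\Tr(e_ae_b)=\delta_{ab}$ \cite{SL80}. We identify a qudit with $\kappa$ qubits through the coordinates $x_a=\Tr(e_ax)$. Then $\chi(xy)=(-1)^{\sum_ax_ay_a}$, and so $\Fo=H^{\otimes\kappa}$.

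The $n$ qudits have room for the $S$ qubits of the machine, four auxiliary qubits, and three groups of $\kappa-1$ qubits. We call these groups the \emph{scratch}, Alice's \emph{padding} and Bob's \emph{padding}. The players keep a public table of the positions of all qubits.

\emph{Classical gates.} Let $x,y,z$ be the values of three consecutive qudits, in any order. Since $x_ay_b\in\{0,1\}$, we have
\begin{align*}
(-1)^{x_ay_bz_c}&=\chi\big(\Tr(e_ax)\Tr(e_by)\,e_cz\big)\\
&=\prod_{s,t=0}^{\kappa-1}\chi\big((e_ax)^{2^s}(e_by)^{2^t}e_cz\big)\;.
\end{align*}
The gate $\Sq=\Fo\cdot\Fo\,\Sq$ is available. After applying $\Sq^s$ to $x$ and $\Sq^t$ to $y$, the factor with index $(s,t)$ is a phase of degree three. Running through all pairs $(s,t)$ and using $\Sq^\kappa=1$, we obtain the phase $(-1)^{x_ay_bz_c}$ with $O(\kappa^2)$ instructions. Likewise, $(-1)^{x_az_c}$ takes $O(\kappa)$ instructions and $(-1)^{z_c}$ takes one. Conjugating these three phases by $\Fo$ on the qudit $z$ gives Toffoli, CNOT and NOT with target $z_c$.

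Three CNOTs exchange two qubits in neighbouring qudits. Any two qubits can therefore be exchanged with $O(\kappa n)$ instructions. So the three gates can be applied to arbitrary qubits, and any $\kappa$ qubits can be gathered in one qudit with $O(\kappa^2n)$ instructions.

\emph{Hadamard gates.} Gather the qubit and the scratch in one qudit and apply $\Fo$. The scratch remains unentangled and never leaves the machine.

\emph{Sending and lending.} Gather the qubit and the padding of $P$ in one qudit, and send or lend this qudit. An honest $P$ discards the padding and, for \ins{Lend}, returns zeros in its place. The padding of a corrupted player is otherwise only moved around, so the simulator can store it for him. Apart from this, he sees only public instructions.

\emph{The gate $R$.} Let $G$ be NOT followed by $\mathrm{diag}(1,-1)$. Its eigenvectors are $\ket{{\pm}\mathrm i}:=(\ket0\pm\mathrm i\ket1)/\sqrt2$, with eigenvalues $\pm\mathrm i$. A controlled $G$ is a product of CNOT and Hadamard gates. If its target is $\ket{{+}\mathrm i}$, it applies $R$ to the control and leaves the target unchanged. It thus suffices to obtain one qubit $\ket{{+}\mathrm i}$ at the start.

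To this end, each player puts $\ket{{+}\mathrm i}$ into an auxiliary qubit. The machine applies $H$ to the third auxiliary qubit, uses it to control $G\otimes G$ on the first two, and applies $H$ to it again. Its value is now $1$ exactly if the two eigenvalues agree. It is copied to the fourth auxiliary qubit, and one copy is sent to each player, who measures it and aborts on $0$.

Two honest players never abort. If one honest player does not abort, then both of the first two auxiliary qubits are in the state $\ket{{+}\mathrm i}$, because hers was. They are then independent of everything else. This initial phase has no inputs or outputs, so the simulator runs it on its own.

All these simulations are exact, and each procedure takes $O(\kappa^2n)$ instructions. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Mayers97} D.~Mayers, ``Unconditionally secure quantum bit commitment is impossible,'' \emph{Phys. Rev. Lett.}, vol.~78, p.~3414, 1997.

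\bibitem{LC97} H.-K. Lo and H.~F. Chau, ``Is quantum bit commitment really possible?'' \emph{Phys. Rev. Lett.}, vol.~78, p.~3410, 1997.

\bibitem{Lo97} H.-K. Lo, ``Insecurity of quantum secure computations,'' \emph{Phys. Rev. A}, vol.~56, p.~1154, 1997.

\bibitem{Beaver95} D.~Beaver, ``Precomputing oblivious transfer,'' in \emph{CRYPTO}, 1995.

\bibitem{Rivest99} R.~L. Rivest, ``Unconditionally secure commitment and oblivious transfer schemes using private channels and a trusted initializer,'' manuscript, 1999.

\bibitem{Kilian88} J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{STOC}, 1988.

\bibitem{IPS08} Y.~Ishai, M.~Prabhakaran, and A.~Sahai, ``Founding cryptography on oblivious transfer -- efficiently,'' in \emph{CRYPTO}, 2008.

\bibitem{WW14} S.~Winkler and J.~Wullschleger, ``On the efficiency of classical and quantum secure function evaluation,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014. Numbering as in arXiv:1205.5136.

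\bibitem{WTHR11} S.~Winkler, M.~Tomamichel, S.~Hengl, and R.~Renner, ``Impossibility of growing quantum bit commitments,'' \emph{Phys. Rev. Lett.}, vol.~107, 2011, arXiv:1105.1165.

\bibitem{Beaver96} D.~Beaver, ``Correlated pseudorandomness and the complexity of private computations,'' in \emph{STOC}, 1996.

\bibitem{HW24} E.~H\"anggi and S.~Winkler, ``Lower bounds for quantum secure function evaluation reductions,'' arXiv:2405.12121, 2024.

\bibitem{WNI03} A.~Winter, A.~C.~A. Nascimento, and H.~Imai, ``Commitment capacity of discrete memoryless channels,'' in \emph{IMA Int. Conf. on Cryptography and Coding}, 2003.

\bibitem{RTWW11} S.~Ranellucci, A.~Tapp, S.~Winkler, and J.~Wullschleger, ``On the efficiency of bit commitment reductions,'' in \emph{ASIACRYPT}, 2011.

\bibitem{DNS10} F.~Dupuis, J.~B. Nielsen, and L.~Salvail, ``Secure two-party quantum evaluation of unitaries against specious adversaries,'' in \emph{CRYPTO}, 2010, arXiv:1009.2096.

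\bibitem{DNS12} F.~Dupuis, J.~B. Nielsen, and L.~Salvail, ``Actively secure two-party evaluation of any quantum operation,'' in \emph{CRYPTO}, 2012.

\bibitem{DGJMS20} Y.~Dulek, A.~B. Grilo, S.~Jeffery, C.~Majenz, and C.~Schaffner, ``Secure multi-party quantum computation with a dishonest majority,'' in \emph{EUROCRYPT}, 2020.

\bibitem{Qian24} L.~Qian, ``Unconditionally secure quantum commitments with preprocessing,'' in \emph{CRYPTO}, 2024, arXiv:2311.18171.

\bibitem{MNY24} T.~Morimae, B.~Nehoran, and T.~Yamakawa, ``Unconditionally secure commitments with quantum auxiliary inputs,'' in \emph{CRYPTO}, 2024.

\bibitem{HMU06} D.~Hofheinz, J.~M\"uller-Quade, and D.~Unruh, ``On the (im-)possibility of extending coin toss,'' in \emph{EUROCRYPT}, 2006.

\bibitem{BBB14} C.~H. Bennett, G.~Brassard, and S.~Breidbart, ``Quantum cryptography II: How to re-use a one-time pad safely even if P=NP,'' \emph{Natural Computing}, vol.~13, 2014. Written in 1982.

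\bibitem{DPS05} I.~Damg{\aa}rd, T.~B. Pedersen, and L.~Salvail, ``A quantum cipher with near optimal key-recycling,'' in \emph{CRYPTO}, 2005.

\bibitem{GYZ17} S.~Garg, H.~Yuen, and M.~Zhandry, ``New security notions and feasibility results for authentication of quantum data,'' in \emph{CRYPTO}, 2017.

\bibitem{Portmann17} C.~Portmann, ``Quantum authentication with key recycling,'' in \emph{EUROCRYPT}, 2017.

\bibitem{FS17} S.~Fehr and L.~Salvail, ``Quantum authentication and encryption with key recycling,'' in \emph{EUROCRYPT}, 2017, arXiv:1610.05614.

\bibitem{BI20} A.~Broadbent and R.~Islam, ``Quantum encryption with certified deletion,'' in \emph{TCC}, 2020.

\bibitem{BK23} J.~Bartusek and D.~Khurana, ``Cryptography with certified deletion,'' in \emph{CRYPTO}, 2023, arXiv:2207.01754.

\bibitem{LMT20} N.~L\"utkenhaus, A.~S. Marwah, and D.~Touchette, ``Erasable bit commitment from temporary quantum trust,'' arXiv:1910.13949, 2019.

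\bibitem{ZLC00} X.~Zhou, D.~W. Leung, and I.~L. Chuang, ``Methodology for quantum logic gate construction,'' \emph{Phys. Rev. A}, vol.~62, p.~052316, 2000.

\bibitem{RB01} R.~Raussendorf and H.~J. Briegel, ``A one-way quantum computer,'' \emph{Phys. Rev. Lett.}, vol.~86, p.~5188, 2001.

\bibitem{Unruh10} D.~Unruh, ``Universally composable quantum multi-party computation,'' in \emph{EUROCRYPT}, 2010, arXiv:0910.2912.

\bibitem{BDOZ11} R.~Bendlin, I.~Damg{\aa}rd, C.~Orlandi, and S.~Zakarias, ``Semi-homomorphic encryption and multiparty computation,'' in \emph{EUROCRYPT}, 2011.

\bibitem{BBCS92} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and M.-H. Skubiszewska, ``Practical quantum oblivious transfer,'' in \emph{CRYPTO '91}, 1992.

\bibitem{ABDR04} A.~Ambainis, H.~Buhrman, Y.~Dodis, and H.~R\"ohrig, ``Multiparty quantum coin flipping,'' in \emph{IEEE Conf. on Computational Complexity}, 2004.

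\bibitem{CKS13} A.~Chailloux, I.~Kerenidis, and J.~Sikora, ``Lower bounds for quantum oblivious transfer,'' in \emph{FSTTCS}, 2010, arXiv:1007.1875.

\bibitem{SL80} G.~Seroussi and A.~Lempel, ``Factorization of symmetric matrices and trace-orthogonal bases in finite fields,'' \emph{SIAM J. Comput.}, vol.~9, 1980.

\end{thebibliography}

\end{document}
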